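# A One-Martingale Proof of the Generalization Bound for Angular-Regularized Multi-class SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Li, Zhou, Xie and Zhang bounds the generalization error of the multi-class support vector machine (MSVM) under angular regularization. Its proof, like the shortest alternatives we know, passes through McDiarmid's inequality, symmetrization and a contraction theorem. We give a direct proof that invokes none of these results. The hinge loss is a maximum of affine functions, and a maximum commutes with a supremum. This observation produces one supermartingale that accounts for both the complexity term and the confidence term. The proof needs only the Jensen, Cauchy–Schwarz and Markov inequalities and Hoeffding's lemma, whose proof is included. It also improves the coefficient $8K^2$ to $\sqrt8K$, where $K$ is the number of classes.

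## 1 Introduction

Multi-class SVM [Crammer and Singer, 2001] learns one coefficient vector per class and predicts the class with the highest score. To control overfitting, Li *et al.* [2017] penalize small angles between these vectors. Their main result, Theorem 2 of their paper, is a dimension-free bound on the generalization error in which the smallest angle appears.

Their proof bounds the error by a Rademacher complexity, removes the hinge by contraction, and removes the maximum over classes by a structural inequality. It then bounds the loss through an operator norm. Vector contraction [Maurer, 2016; Cortes *et al.*, 2016] shortens this route. Written out in full, however, the shorter route still has one induction over the sample for concentration, a symmetrization, Khintchine's inequality, and a second induction over the sample for contraction.

In this paper we go through the sample once. We reveal the training points in order and let a random linear function stand in for each point not yet revealed. The resulting process starts at a value bounded by Cauchy–Schwarz, does not increase in expectation, and ends at the quantity we want to control.

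Our contributions are the following.

- We give a short, self-contained proof of the generalization bound, in a stronger form that holds for every norm-bounded hypothesis set.
- We make the theorem's informal separation condition precise, and show that it cannot simply be deleted.
- We prove the other theorem of Li *et al.*, on descent directions, from one matrix identity.

Section 2 describes the model and the regularizer. The main proof is in Section 3, and Section 4 examines the separation condition. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Methods

### 2.1 Multi-class Support Vector Machine

A sample is a pair $z=(\mathbf x,y)$ with $\mathbf x\in\mathbb R^D$ and $y\in\{1,\dots,K\}$, where $K\ge2$. We identify the hypothesis $h(\mathbf x,y)=\mathbf w_y^\top\mathbf x$ with the matrix $\mathbf W=(\mathbf w_1,\dots,\mathbf w_K)$. For fixed $p>0$, its margin and its loss are

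$$\rho_{\mathbf W}(z)=\mathbf w_y^\top\mathbf x-\max_{k\ne y}\mathbf w_k^\top\mathbf x,\qquad \ell_z(\mathbf W)=\max\{0,\,1-\rho_{\mathbf W}(z)/p\}.$$

As a function of $\mathbf W$, the loss is therefore a maximum of $K$ affine functions:

$$\ell_z=\max_{1\le k\le K}\,(1_{k\ne y}+a_{z,k}),\qquad a_{z,k}(\mathbf W)=(\mathbf w_k-\mathbf w_y)^\top\mathbf x/p.\tag{1}$$

### 2.2 The Angular Regularizer

For $\mathbf W$ with nonzero columns, let $\mathbf G=\mathbf W^\top\mathbf W$ and define $\theta_{ij}\in[0,\pi/2]$ by $\cos\theta_{ij}=|G_{ij}|/\sqrt{G_{ii}G_{jj}}$. The angular regularizer and its smooth surrogate are

$$\mathcal R(\mathbf W)=-\min_{i\ne j}\theta_{ij},\qquad \widehat{\mathcal R}(\mathbf W)=\log\operatorname{tr}\mathbf G-\tfrac1K\log\det\mathbf G.$$

The surrogate is defined when $\mathbf W$ has full column rank. The following result connects the two. It is not needed in Section 3.

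**Theorem 1** [Li *et al.*, 2017]. *If $\mathbf W$ has full column rank, then $\mathcal R(\mathbf W-\eta\nabla\widehat{\mathcal R})\le\mathcal R(\mathbf W)$ for all sufficiently small $\eta>0$.*

**Proof.** We have $\nabla\widehat{\mathcal R}=2\mathbf W/\operatorname{tr}\mathbf G-\frac2K\mathbf W\mathbf G^{-1}$. For small $\eta$, the updated matrix is thus a positive multiple of $\mathbf W+t\mathbf W\mathbf G^{-1}$, where $t\downarrow0$ as $\eta\downarrow0$. The Gram matrix of the latter is

$$\mathbf G+2t\mathbf I+t^2\mathbf G^{-1}.$$

If $\mathbf G$ is diagonal, all angles remain $\pi/2$. Otherwise the largest cosine is positive. The new cosines are $(1-t/G_{ii}-t/G_{jj})\cos\theta_{ij}+O(t^2)$, so for small $t$ all of them lie below the old maximum. □

## 3 Analysis

Let $z_1,\dots,z_m$ be independent draws from a distribution $\mathbb D$ on a set $\mathcal Z$ of samples with $\|\mathbf x\|_2\le C_1$. The true risk is $L=\mathbb E_z\ell_z$ and the empirical risk is $\widehat L=\frac1m\sum_i\ell_{z_i}$. From now on, all hypotheses satisfy $\|\mathbf w_k\|_2\le C_2$ for every $k$.

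Let $H$ be any fixed nonempty set of hypotheses. Let $H^1$ be the set of hypotheses that separate the classes, meaning that $\rho_{\mathbf W}\ge0$ on $\mathcal Z$. Put

$$A=\frac{C_1C_2}{p},\qquad \kappa(\mathbf W)=\Big(1-\frac1K\Big)\Big(\cos(-\mathcal R(\mathbf W))+\frac{K+1}{K-1}\Big),\qquad \gamma(\mathbf W)=\frac{\sqrt{\kappa(\mathbf W)C_1C_2}}{p}.$$

Note that $1<\kappa\le2$.

Li *et al.* state their bound under the condition "$H\rightsquigarrow H^1$". They describe this as $H$ approaching $H^1$, but give no formal definition. We measure the approach by the *defect*

$$d(\mathbf W)=\frac1p\sup_{z\in\mathcal Z}\max\{0,-\rho_{\mathbf W}(z)\},\qquad d(H)=\sup_{\mathbf W\in H}d(\mathbf W).$$

By definition,

$$0\le\ell_z(\mathbf W)\le1+d(\mathbf W).\tag{2}$$

Say that $H$ is *within $\varepsilon$ of $H^1$* if each of its members can be brought into $H^1$ by moving every column by at most $\varepsilon$. Such a move changes each margin by at most $2C_1\varepsilon$, so in this case

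$$d(H)\le2C_1\varepsilon/p.\tag{3}$$

**Theorem 2** [Li *et al.*, 2017, with the condition made explicit]. *Let $\widehat{\mathbf W}$ and $\mathbf W^*$ minimize $\widehat L$ and $L$ over $H$, and let $0<\delta<1$. With probability at least $1-\delta$,*

$$L(\widehat{\mathbf W})-L(\mathbf W^*)\le\frac{8K^2A}{\sqrt m}+\frac2{\sqrt m}+\big(1+\gamma(\mathbf W)\big)\sqrt{\frac{2\log(2/\delta)}m}\tag{4}$$

*for every $\mathbf W$ with $\gamma(\mathbf W)\ge d(H)$. This requirement is automatic when $H\subseteq H^1$, and more generally when $H$ is within $\frac12\sqrt{C_2/C_1}$ of $H^1$.*

This formulation loses no generality. The original argument uses $H\rightsquigarrow H^1$ only to bound all losses by $1+\gamma(\mathbf W)$, in its Eq. (15), and that bound is equivalent to $d(H)\le\gamma(\mathbf W)$. Theorem 2 therefore covers every meaning of the arrow under which that argument applies.

We prove the following stronger statement, which has no separation condition.

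**Theorem 3.** *Fix any hypothesis $\mathbf W^*$, not necessarily in $H$, and let $0<\delta<1$. With probability at least $1-\delta$, every $\mathbf W\in H$ satisfies*

$$L(\mathbf W)-L(\mathbf W^*)\le\widehat L(\mathbf W)-\widehat L(\mathbf W^*)+\frac{\sqrt8KA}{\sqrt m}+\Big(1+\frac{d(H)+d(\mathbf W^*)}2\Big)\sqrt{\frac{2\log(1/\delta)}m}.$$

### 3.1 Proof

All functions of $\mathbf W$ below are bounded and continuous. Their suprema can be taken over a countable dense subset of $H$, and so are measurable.

The stand-in for an unrevealed sample is the random linear function

$$\xi=2\sum_{k=1}^K\sigma_k\,a_{z,k},$$

where $z\sim\mathbb D$ and the uniform signs $\sigma_1,\dots,\sigma_K\in\{\pm1\}$ are all independent.

**Lemma 1.** *For every bounded continuous $F:H\to\mathbb R$,*

$$\mathbb E_z\sup_H\,(F+L-\ell_z)\le\mathbb E_\xi\sup_H\,(F+\xi).$$

**Proof.** The functional $\Psi(g)=\sup_H(F+g)$ is increasing and convex. Since $L=\mathbb E_z\ell_z$, convexity gives

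$$\mathbb E_z\Psi(L-\ell_z)\le\tfrac12\Psi(2L)+\tfrac12\mathbb E_z\Psi(-2\ell_z)\le\mathbb E_z\,\tfrac12\big[\Psi(2\ell_z)+\Psi(-2\ell_z)\big].$$

Now fix $z$. The maximum in (1) commutes with the supremum in $\Psi$, so there is a class $r$ with

$$\Psi(2\ell_z)=\Psi(2a_{z,r})+2\cdot1_{r\ne y}.$$

Since $\ell_z\ge1_{r\ne y}+a_{z,r}$, the same class satisfies

$$\Psi(-2\ell_z)\le\Psi(-2a_{z,r})-2\cdot1_{r\ne y}.$$

Averaging these two relations, we obtain

$$\tfrac12\big[\Psi(2\ell_z)+\Psi(-2\ell_z)\big]\le\mathbb E_{\sigma_r}\Psi(2\sigma_ra_{z,r})\le\mathbb E_\sigma\Psi(\xi).$$

The last step is Jensen's inequality in the signs other than $\sigma_r$. Taking the expectation over $z$ finishes the proof. □

**Lemma 2** [Hoeffding, 1963]. *If $Y$ takes values in an interval of length $c$, then $\mathbb Ee^{\lambda Y}\le e^{\lambda\mathbb EY+\lambda^2c^2/8}$ for all real $\lambda$.*

**Proof.** The function $\log\mathbb Ee^{\lambda Y}$ has value $0$ and derivative $\mathbb EY$ at $\lambda=0$. Its second derivative is the variance of $Y$ under the law reweighted by $e^{\lambda Y}$. This is at most $c^2/4$, because $Y$ is within $c/2$ of the midpoint of the interval. Integrate twice. □

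**Proof of Theorem 3.** Let $\xi_1,\dots,\xi_m$ be copies of $\xi$, independent of each other and of the training sample. For $0\le j\le m$, define

$$M_j=\mathbb E_\xi\sup_H\Big(\sum_{i\le j}X_{z_i}+\sum_{i>j}\xi_i\Big),\qquad X_z(\mathbf W)=L(\mathbf W)-\ell_z(\mathbf W)+\ell_z(\mathbf W^*)-L(\mathbf W^*).$$

Then $M_j$ depends only on $z_1,\dots,z_j$, and

$$\frac{M_m}m=\sup_{\mathbf W\in H}\big[L(\mathbf W)-L(\mathbf W^*)-\widehat L(\mathbf W)+\widehat L(\mathbf W^*)\big].\tag{5}$$

*The start.* By (1), $\sum_i\xi_i(\mathbf W)=\langle\mathbf W,\mathbf Q\rangle$, where $\mathbf Q$ is a sum of $mK$ matrices of the form $\frac2p\mathbf x(\mathbf e_k-\mathbf e_y)^\top$ with independent uniform signs. Here $\mathbf e_k$ is the $k$-th standard basis vector of $\mathbb R^K$. Cross terms have mean zero, so $\mathbb E\|\mathbf Q\|_F^2\le8mKC_1^2/p^2$. Since $\|\mathbf W\|_F\le\sqrt KC_2$, Cauchy–Schwarz gives

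$$M_0\le\sqrt8KA\sqrt m.\tag{6}$$

*One step.* Fix $z_1,\dots,z_{j-1}$. The term $\ell_{z_j}(\mathbf W^*)-L(\mathbf W^*)$ comes out of the supremum and has mean zero. Apply Lemma 1 with $F=\sum_{i<j}X_{z_i}+\sum_{i>j}\xi_i$, and average over $\xi_{j+1},\dots,\xi_m$. This gives

$$\mathbb E_{z_j}M_j\le M_{j-1}.$$

By (2), changing $z_j$ changes $X_{z_j}$ by at most $c=2+d(H)+d(\mathbf W^*)$, uniformly on $H$. As $z_j$ varies, $M_j$ therefore stays in an interval of length $c$. For $\lambda>0$, Lemma 2 yields

$$\mathbb E_{z_j}e^{\lambda M_j}\le e^{\lambda M_{j-1}+\lambda^2c^2/8}.$$

*The end.* Iterating gives $\mathbb Ee^{\lambda(M_m-M_0)}\le e^{m\lambda^2c^2/8}$. Take $t=c\sqrt{m\log(1/\delta)/2}$ and $\lambda=4t/(mc^2)$. By Markov's inequality,

$$\Pr(M_m>M_0+t)\le e^{-2t^2/(mc^2)}=\delta.$$

Together with (5) and (6), this is the claim. □

**Proof of Theorem 2.** Apply Theorem 3 at $\widehat{\mathbf W}$, and use

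$$\widehat L(\widehat{\mathbf W})\le\widehat L(\mathbf W^*),\qquad d(\mathbf W^*)\le d(H)\le\gamma(\mathbf W),\qquad \sqrt8K\le8K^2.$$

The last sentence of the theorem follows from (3) and $\kappa>1$. □

## 4 The Separation Condition

### 4.1 Other Readings

Scale invariance suggests placing $C_1C_2$ outside the square root, that is, replacing $\gamma$ by $\gamma'=\sqrt\kappa A$. The same proof gives Theorem 2 for $\gamma'$, with $C_2/2$ in place of the distance $\frac12\sqrt{C_2/C_1}$.

With $\gamma'$, it is even enough that the *learned* hypothesis separates the classes. For an arbitrary $H$ that meets $H^1$, apply Theorem 3 to $H\cap H^1$, keeping $\mathbf W^*$ as the minimizer over all of $H$. Every hypothesis has defect at most $2A$, so the coefficient of the confidence term is at most $1+A\le1+\gamma'$. Hence the probability that $\widehat{\mathbf W}\in H^1$ and the bound fails is at most $\delta$.

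### 4.2 An Example Without Separation

Without any condition on $H$, inequality (4) is false for both $\gamma$ and $\gamma'$. Take $K=2$, $C_1=C_2=1$ and $p=2$, and let $H$ contain all hypotheses. Let $\mathbf x$ be a fixed unit vector, labelled $1$ with probability $3/4$ and $2$ otherwise.

Write $s=(\mathbf w_1-\mathbf w_2)^\top\mathbf x/2\in[-1,1]$. The losses on the two labels are $1-s$ and $1+s$, so $L=1-s/2$ is minimized at $s=1$. If label $2$ is in the majority in the sample, the empirical minimizer has $s=-1$ and generalization error $1$. For odd $m$, this happens with probability at least

$$\binom m{(m+1)/2}\frac{3^{(m-1)/2}}{4^m}\ge\frac{(3/4)^{m/2}}{\sqrt3\,(m+1)}.$$

Since $\frac12\log\frac43<\frac16$, this probability exceeds $\delta=2e^{-m/6}$ for large $m$. For that $\delta$, the right side of (4) is at most

$$\frac{18}{\sqrt m}+\frac{1+1/\sqrt2}{\sqrt3}<\frac{18}{\sqrt m}+0.99,$$

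which is below $1$ for large $m$.

## 5 Related Work

### 5.1 Multi-class Generalization Bounds

Koltchinskii and Panchenko [2002] proved multi-class margin bounds that are quadratic in $K$. Kuznetsov *et al.* [2014] obtained linear dependence, using scalar contraction and a bound for maxima of function classes that is itself proved by repeated contraction. Maurer [2016] and Cortes *et al.* [2016] proved a vector contraction inequality that treats all classes at once. Lei *et al.* [2019] and Foster and Rakhlin [2019] improve the dependence on $K$ further through covering numbers, at the cost of logarithmic factors in $m$. The rate in Theorem 3 is thus already known, and our contribution is the proof.

The shortest earlier route to Theorem 2 that we know combines Maurer's inequality with the standard Rademacher bound [Bartlett and Mendelson, 2002], which rests on McDiarmid's inequality [1989]. Table 1 compares the two arguments with all cited results written out.

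Table 1: Ingredients of the two proofs

| Ingredient | Via vector contraction | Section 3.1 |
|---|---|---|
| Inductions over the sample | two | one |
| Symmetrization with a second sample | yes | no |
| Lipschitz estimate for the loss | yes | no |
| Khintchine's inequality | yes | no |
| One-step comparison | supremum over pairs of hypotheses | convexity, and exchange of max and sup |
| Hoeffding's lemma and a second moment | yes | yes |

Several ideas in our proof come from earlier work. Replacing one summand in the presence of an arbitrary function $F$ is the method of Meir and Zhang [2003]. Maurer [2016] extended it with one sign per coordinate, and his one-step lemma is the closest precedent for Lemma 1. The first display in our proof of that lemma is a one-sample form of the classical symmetrization estimate. Potentials that combine an observed past with a random future are the relaxations and random playouts of Rakhlin *et al.* [2012] in online learning. Estimate (6) is the usual one for linear classes, and the exponential-moment argument is due to Hoeffding [1963] and Azuma [1967].

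We add two things. Formula (1) reduces the comparison to the choice of a single class $r$. The comparison is then carried out inside the concentration argument, so it needs no induction of its own.

### 5.2 Angular Regularizers

Xie *et al.* [2015a] studied a mutual angular regularizer by decomposing each vector relative to the span of the others. Li *et al.* [2017] adapt that technique to prove Theorem 1, where we use the Gram matrix instead. Xie *et al.* [2015b] brought angles into generalization bounds through the operator norm of the weight matrix, and the original proof of Theorem 2 follows them. Our proof does not need this step. For $H\subseteq H^1$, Theorem 3 gives the confidence term the coefficient $1$, whatever the angles are.

## 6 Conclusion

The generalization bound of Li *et al.* follows from one supermartingale, whose drift is controlled by convexity and an exchange of a maximum with a supremum. The resulting bound is linear in the number of classes and applies to every norm-bounded hypothesis set. It implies the angular bound as soon as that set is close to separating the classes.

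## References

[Azuma, 1967] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

[Bartlett and Mendelson, 2002] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

[Cortes *et al.*, 2016] C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang. Structured prediction theory based on factor graph complexity. In *NIPS*, 2016. arXiv:1605.06443.

[Crammer and Singer, 2001] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2:265–292, 2001.

[Foster and Rakhlin, 2019] D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

[Koltchinskii and Panchenko, 2002] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30:1–50, 2002.

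[Kuznetsov *et al.*, 2014] V. Kuznetsov, M. Mohri, and U. Syed. Multi-class deep boosting. In *NIPS*, 2014.

[Lei *et al.*, 2019] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 2019. arXiv:1706.09814.

[Li *et al.*, 2017] J. Li, H. Zhou, P. Xie, and Y. Zhang. Improving the generalization performance of multi-class SVM via angular regularization. In *IJCAI*, pages 2131–2137, 2017.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016. arXiv:1605.00251.

[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[Meir and Zhang, 2003] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

[Rakhlin *et al.*, 2012] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

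[Xie *et al.*, 2015a] P. Xie, Y. Deng, and E. Xing. Diversifying restricted Boltzmann machine for document modeling. In *SIGKDD*, pages 1315–1324, 2015.

[Xie *et al.*, 2015b] P. Xie, Y. Deng, and E. Xing. On the generalization error bounds of neural networks under diversity-inducing mutual angular regularization. arXiv:1511.07110, 2015.
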